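# A Short Proof of Selection Consistency for the Number of Latent Factors in the RESCAL Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The logistic RESCAL model describes $K$ binary relations among $n$ entities through one latent vector per entity. Shi, Lu and Song (2019) showed that a class of information criteria recovers the length of these vectors with probability tending to one. Their proof rests on a convergence rate for a nonconcave likelihood problem, which they obtain from a maximal inequality and a peeling argument.

We give a self-contained proof that needs no convergence rate. If the criterion errs, we round the fitted factors to a grid and take the midpoint of the rounded tensor and the true one. This midpoint must have a much larger likelihood than the truth, and Markov's inequality shows that this is unlikely for all grid points together. The argument also removes the growth conditions on $K$ and bounds the error probability exponentially.

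**Keywords:** Information criteria; Likelihood ratio; Model selection consistency; RESCAL model; Tensor factorization.

## 1. Introduction

A knowledge graph records which relations hold between which pairs of entities. With $n$ entities and $K$ relations, it can be stored as a binary $n\times n\times K$ tensor. The RESCAL model of Nickel et al. (2011), and its logistic version (Nickel and Tresp, 2013), explain this tensor by a vector in $\mathbb R^s$ for each entity and an $s\times s$ matrix for each relation. The number $s$ of latent factors has to be chosen from the data.

Shi, Lu and Song (2019) proposed to choose it by penalized likelihood, and their main theorem states that the choice is consistent. The proof has four stages. A maximal inequality of Chernozhukov et al. (2013), applied on a net, gives a preliminary rate for the fitted tensor. A second application on dyadic shells sharpens the rate. A singular value decomposition separates the underfitted models from the truth. Finally, underfitting and overfitting are excluded by two different likelihood comparisons. We know of no other proof of this theorem.

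Several neighboring problems have been studied. Bai and Ng (2002) developed information criteria for linear factor models. Wang and Wang (2026) showed that a form of cross-validation avoids underestimating the dimension of a single logistic low-rank network. Chen and Li (2022) proved selection consistency for generalized factor models of matrices, using the spectral norm of the noise. For binary tensors of known rank, Wang and Li (2020) obtained estimation rates from random tensor theory. The last two works suggest a second route to the theorem, through the tensor spectral norm bound of Tomioka and Suzuki (2014). Section 4 compares that route with ours.

Our method comes from the theory of minimum description length. Barron and Cover (1991) analyzed penalized likelihood on a countable set by applying Markov's inequality to the square root of a likelihood ratio, a device that goes back to Chernoff (1952). Theorem II.3 and Lemma II.9 of Brinda and Klusowski (2018) are the closest general statements to what we use. Soni et al. (2016) applied the method to discretized matrix factors, including one-bit data, to bound estimation error. Related change-of-measure arguments exclude overestimation in order selection; see Cerqueira and Leonardi (2018) for block models. We claim no novelty for these tools.

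This paper makes two contributions. First, we show that one such likelihood ratio bound proves the whole theorem of Shi, Lu and Song. Rounding the factors does not increase their number, so an underfitted tensor stays far from the truth after rounding. A single union bound therefore covers both kinds of error: the penalty supplies the exponent when $s$ is too large, and the distance supplies it when $s$ is too small. No result from the literature is invoked in the proof. Second, the same argument gives a stronger statement. It puts no separate restriction on the growth of $K$, and it yields a finite-sample bound in which the numbers of factors and the parameter bounds may grow.

Section 2 describes the model. Section 3 states three elementary lemmas and the theorem. Section 4 compares the available arguments, and Appendix A contains the proofs.

## 2. The RESCAL model

We fix the notation for the model in Section 2.1 and describe the candidate models in Section 2.2.

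### 2.1 Model setup

Let $\boldsymbol a_{1,0},\dots,\boldsymbol a_{n,0}\in\mathbb R^{s_0}$ be the true latent vectors, let $\boldsymbol A_0=[\boldsymbol a_{1,0},\dots,\boldsymbol a_{n,0}]^T$, and let $\boldsymbol R_{1,0},\dots,\boldsymbol R_{K,0}\in\mathbb R^{s_0\times s_0}$. Given the latent vectors, the observations $Y_{ijk}\in\{0,1\}$, for $1\le i,j\le n$ and $1\le k\le K$, are independent, with

$$\Pr(Y_{ijk}=1)=g(\theta^*_{ijk}),\qquad \theta^*_{ijk}=\boldsymbol a_{i,0}^T\boldsymbol R_{k,0}\boldsymbol a_{j,0},\qquad g(x)=\frac{1}{1+e^{-x}}.$$

All probabilities are conditional on the latent vectors. Every tensor $\boldsymbol\theta\in\mathbb R^{n\times n\times K}$, whether or not it has this factorized form, defines a distribution of $\boldsymbol Y$ in the same way. Its log-likelihood is

$$\ell(\boldsymbol\theta)=\sum_{ijk}\left\{Y_{ijk}\theta_{ijk}-\log(1+e^{\theta_{ijk}})\right\}.$$

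We write $\|\cdot\|_2$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor. Limits are taken as $n\to\infty$, with $K$ allowed to depend on $n$, and $x\ll y$ means $x=o(y)$.

### 2.2 Candidate models

Let $s_{\max}\ge s_0\ge1$. For $1\le s\le s_{\max}$, fix parameter sets $\Theta_a^{(s)}\subseteq\mathbb R^s$ and $\Theta_r^{(s)}\subseteq\mathbb R^{s^2}$. The candidate model $\mathcal M_s$ consists of the tensors $\theta_{ijk}=\boldsymbol a_i^T\boldsymbol R_k\boldsymbol a_j$ with

$$\boldsymbol a_i\in\Theta_a^{(s)},\qquad \mathrm{vec}(\boldsymbol R_k)\in\Theta_r^{(s)},\qquad [\boldsymbol a_1,\dots,\boldsymbol a_s]=\boldsymbol I_s .$$

Shi, Lu and Song impose the last constraint to make the factors identifiable. Our proof works with or without it.

## 3. Model selection

For a penalty $\kappa=\kappa(n,K)>0$, the criterion of Shi, Lu and Song and the selected number of factors are

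$$\mathrm{IC}(s)=2\sup_{\boldsymbol\theta\in\mathcal M_s}\ell(\boldsymbol\theta)-s\kappa,\qquad \hat s\in\operatorname*{arg\,max}_{1\le s\le s_{\max}}\mathrm{IC}(s).$$

Ties may be broken arbitrarily. The first condition says that the truth is feasible and the parameter sets are bounded.

**(A1)** We have $\boldsymbol\theta^*\in\mathcal M_{s_0}$. There is a constant $M\ge1$ that bounds the Euclidean norm of every element of $\Theta_a^{(s)}$ and $\Theta_r^{(s)}$, for all $s\le s_{\max}$.

Put $\omega=M^3$ and $\gamma=e^{\omega}/(1+e^{\omega})^2$. Let $\mathcal T_s$ be the set of tensors

$$\theta_{ijk}=\omega\,\boldsymbol a_i^T\boldsymbol R_k\boldsymbol a_j,\qquad \boldsymbol a_i\in\mathbb R^s,\quad \boldsymbol R_k\in\mathbb R^{s\times s},\quad \|\boldsymbol a_i\|_2\le1,\quad \|\boldsymbol R_k\|_F\le1. \tag{1}$$

Their entries lie in $[-\omega,\omega]$. Under (A1), dividing each factor by $M$ shows that $\mathcal M_s\subseteq\mathcal T_s$. The first lemma replaces $\mathcal T_s$ by a finite set. It is a coordinatewise version of the net used by Shi, Lu and Song.

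**Lemma 1 (Rounding).** *For each $s\ge1$ there is a nonrandom finite set $\mathcal G_s\subseteq\mathcal T_s$ with*

$$\log|\mathcal G_s|\le H_s:=(ns+Ks^2)\log(9\omega sn^2K),$$

*such that $\sup_{\mathcal T_s}\ell\le\max_{\mathcal G_s}\ell+1$ for every value of $\boldsymbol Y$.*

The second lemma is the Chernoff bound for a single competitor.

**Lemma 2 (Likelihood ratio).** *Under (A1), for every nonrandom $\boldsymbol\theta\in\mathcal T_s$ and every real $t$,*

$$\Pr\{\ell(\boldsymbol\theta)-\ell(\boldsymbol\theta^*)\ge t\}\le\exp\left(-\frac t2-\frac\gamma8\|\boldsymbol\theta-\boldsymbol\theta^*\|_F^2\right).$$

To exclude underfitting, the true factors must carry enough signal. Let $\bar K=\lambda_{\min}(\sum_{k=1}^K\boldsymbol R_{k,0}^T\boldsymbol R_{k,0})$.

**(A2)** For a constant $\bar c>0$, we have $\lambda_{\min}(\boldsymbol A_0^T\boldsymbol A_0)\ge n\bar c$.

**Lemma 3 (Separation).** *Under (A2), if $s<s_0$ and $\boldsymbol\theta\in\mathcal T_s$, then $\|\boldsymbol\theta-\boldsymbol\theta^*\|_F^2\ge\bar c^2n^2\bar K$.*

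This is the bound in Lemma 3 of Shi, Lu and Song. We reprove it by the dimension count familiar from textbook proofs of the Eckart–Young theorem (Golub and Van Loan, 2013).

**Theorem 3.1.** *Suppose that (A1) and (A2) hold, that $s_{\max}$ is bounded, and that*

$$(n+K)(\log n+\log K)\ll\kappa(n,K)\ll n^2\bar K. \tag{2}$$

*Then $\Pr(\hat s=s_0)\to1$. More precisely, $\Pr(\hat s\ne s_0)\le e^{-\kappa/5}$ for all large $n$.*

This contains Theorem 3.1 of Shi, Lu and Song (we follow the numbering of their manuscript version). Conditions (A2) and (2) are theirs. Their (A1) requires bounded parameter sets that contain the normalized true parameters for every $s_0\le s\le s_{\max}$, and the case $s=s_0$ gives $\boldsymbol\theta^*\in\mathcal M_{s_0}$. They further assume that $\liminf\bar K>0$, that $K$ has order $n^{l_0}$ with $0\le l_0\le1$, and that $\bar K$ grows at least like $\sqrt{\log n}$ when $l_0=1$. We need none of these three assumptions.

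The bound is uniform over latent vectors that satisfy (A1) and (A2). Hence, if the latent vectors are random and satisfy these conditions with probability tending to one, consistency also holds unconditionally.

Keeping the constants in the proof gives a finite-sample statement. In it, $s_0$, $s_{\max}$, $M$ and $\bar c$ may all depend on $n$.

**Corollary 3.2.** *Suppose that (A1) and (A2) hold and that*

$$8(s_0+1)(n+Ks_{\max})\log(9\omega s_{\max}n^2K)\le\kappa\le\frac{\gamma\bar c^2n^2\bar K}{2s_0}. \tag{3}$$

*Then $\Pr(\hat s\ne s_0)\le4e^{-\kappa/8}$.*

## 4. Discussion

The only probabilistic facts in our proof are Markov's inequality, the union bound, and the fact that a likelihood ratio has mean one. The original argument bounds the random part of the likelihood separately from its mean. The size of the random part depends on the distance to the truth, and this leads to the preliminary rate and the shells. In Lemma 2 that distance only improves the bound, so near and far tensors can be treated together.

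The spectral norm route mentioned in Section 1 would also avoid shells. Like ours, it needs a net, a curvature bound and a separation lemma. In addition, it needs Hoeffding's inequality on the net, an absorption step to pass from the net to the spectral norm, and a low-rank inequality that bounds the inner product of the noise with $\boldsymbol\theta-\boldsymbol\theta^*$ in terms of that norm. In return, such arguments can remove the logarithm from the lower bound on the penalty, as Chen and Li (2022) do for matrices. Our proof keeps the logarithm, as the original theorem does.

Although we do not use the convergence rate of the estimator, it follows from the same lemmas. Suppose that $\boldsymbol\theta^*\in\mathcal M_s$ and that $\widehat{\boldsymbol\theta}$ maximizes $\ell$ over $\mathcal M_s$. The rounding in Section A.1 gives $\widetilde{\boldsymbol\theta}\in\mathcal G_s$ with $\|\widetilde{\boldsymbol\theta}-\widehat{\boldsymbol\theta}\|_F\le1$ and $\ell(\widetilde{\boldsymbol\theta})-\ell(\boldsymbol\theta^*)\ge-1$. For $x>0$, apply Lemma 2 with $t=-1$ to each $\boldsymbol\theta\in\mathcal G_s$ satisfying $\gamma\|\boldsymbol\theta-\boldsymbol\theta^*\|_F^2\ge8(H_s+x)$. Summing gives

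$$\Pr\left\{\|\widehat{\boldsymbol\theta}-\boldsymbol\theta^*\|_F\ge1+\sqrt{8(H_s+x)/\gamma}\right\}\le e^{1/2-x}.$$

For bounded $s$, this yields $\|\widehat{\boldsymbol\theta}-\boldsymbol\theta^*\|_F^2=O_p\{(n+K)\log(nK)\}$, which is Lemma 2 of Shi, Lu and Song.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Let $m=\lceil3\omega sn^2K\rceil$. Let $\mathcal G_s$ consist of the tensors (1) in which all $ns+Ks^2$ coordinates of the factors are integer multiples of $1/m$. Each coordinate takes at most $2m+1\le9\omega sn^2K$ values, so $\log|\mathcal G_s|\le H_s$.

Given $\boldsymbol\theta\in\mathcal T_s$, round every coordinate of its factors toward zero to a multiple of $1/m$. No norm increases, so the resulting tensor $\widetilde{\boldsymbol\theta}$ lies in $\mathcal G_s$. Each $\boldsymbol a_i$ and each $\boldsymbol R_k$ moves by at most $s/m$ in norm. Replacing the three factors in (1) one at a time, we get

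$$|\theta_{ijk}-\widetilde\theta_{ijk}|\le\frac{3\omega s}{m}\le\frac1{n^2K}.$$

There are $n^2K$ entries, and $|\partial\ell/\partial\theta_{ijk}|=|Y_{ijk}-g(\theta_{ijk})|\le1$ everywhere. Hence $\ell(\boldsymbol\theta)\le\ell(\widetilde{\boldsymbol\theta})+1$. ∎

### A.2 Proof of Lemma 2

The entries of $\boldsymbol\theta$ and $\boldsymbol\theta^*$ lie in $[-\omega,\omega]$. On this interval each summand of $\ell$ has second derivative $-g'\le-\gamma$, so $\ell+\frac\gamma2\|\cdot\|_F^2$ is concave on the corresponding cube. At the midpoint $\boldsymbol\mu=(\boldsymbol\theta+\boldsymbol\theta^*)/2$, concavity gives

$$\ell(\boldsymbol\mu)-\ell(\boldsymbol\theta^*)\ge\frac{\ell(\boldsymbol\theta)-\ell(\boldsymbol\theta^*)}2+\frac\gamma8\|\boldsymbol\theta-\boldsymbol\theta^*\|_F^2 .$$

On the event in the lemma, the likelihood ratio $\exp\{\ell(\boldsymbol\mu)-\ell(\boldsymbol\theta^*)\}$ is therefore at least $\exp(t/2+\gamma\|\boldsymbol\theta-\boldsymbol\theta^*\|_F^2/8)$. This ratio has mean one, and Markov's inequality gives the claim. ∎

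### A.3 Proof of Lemma 3

Write $\boldsymbol\theta$ as in (1) and let $\boldsymbol A=[\boldsymbol a_1,\dots,\boldsymbol a_n]^T$. The $k$th slices of $\boldsymbol\theta$ and $\boldsymbol\theta^*$ are $\omega\boldsymbol A\boldsymbol R_k\boldsymbol A^T$ and $\boldsymbol A_0\boldsymbol R_{k,0}\boldsymbol A_0^T$. By (A2), all $s_0$ singular values of $\boldsymbol A_0$ are at least $\sqrt{n\bar c}$. Its column space thus has dimension $s_0>s$, and so contains a unit vector $\boldsymbol v$ with $\boldsymbol A^T\boldsymbol v=\boldsymbol 0$. Because $\boldsymbol v$ lies in that column space, $\|\boldsymbol A_0^T\boldsymbol v\|_2^2\ge n\bar c$. Applying each slice of $\boldsymbol\theta^*-\boldsymbol\theta$ to $\boldsymbol v$, we obtain

$$\|\boldsymbol\theta-\boldsymbol\theta^*\|_F^2\ge\sum_k\|\boldsymbol A_0\boldsymbol R_{k,0}\boldsymbol A_0^T\boldsymbol v\|_2^2\ge n\bar c\sum_k\|\boldsymbol R_{k,0}\boldsymbol A_0^T\boldsymbol v\|_2^2\ge n\bar c\bar K\|\boldsymbol A_0^T\boldsymbol v\|_2^2\ge\bar c^2n^2\bar K .\qquad∎$$

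### A.4 Proof of Theorem 3.1

Fix $s\ne s_0$. If $\hat s=s$, then by (A1),

$$2\sup_{\mathcal T_s}\ell-s\kappa\ge\mathrm{IC}(s)\ge\mathrm{IC}(s_0)\ge2\ell(\boldsymbol\theta^*)-s_0\kappa .$$

By Lemma 1, some $\boldsymbol\theta\in\mathcal G_s$ then satisfies $\ell(\boldsymbol\theta)-\ell(\boldsymbol\theta^*)\ge(s-s_0)\kappa/2-1$. Summing the bound of Lemma 2 over $\mathcal G_s$ gives

$$\Pr(\hat s=s)\le\exp\left(H_s+\frac12-D_s\right),\qquad D_s=\frac{(s-s_0)\kappa}4+\frac\gamma8\min_{\boldsymbol\theta\in\mathcal G_s}\|\boldsymbol\theta-\boldsymbol\theta^*\|_F^2. \tag{4}$$

For large $n$, the upper bound in (2) implies $2s_0\kappa\le\gamma\bar c^2n^2\bar K$. By Lemma 3, the second term of $D_s$ is then at least $s_0\kappa/4$ when $s<s_0$. Therefore

$$D_s\ge\frac{s\kappa}4\quad\text{if }s<s_0,\qquad D_s\ge\frac{(s-s_0)\kappa}4\quad\text{if }s>s_0. \tag{5}$$

In both cases $D_s\ge\kappa/4$. The lower bound in (2) gives $H_{s_{\max}}=o(\kappa)$ and $\kappa\to\infty$. Hence, for large $n$,

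$$\Pr(\hat s\ne s_0)\le s_{\max}\exp\left(H_{s_{\max}}+\frac12-\frac\kappa4\right)\le e^{-\kappa/5}\to0.\qquad∎$$

### A.5 Proof of Corollary 3.2

Inequality (4) holds for every $n$, and the upper bound in (3) gives (5). Thus $D_s\ge d_s\kappa/4$, where $d_s=s$ for $s<s_0$ and $d_s=s-s_0$ for $s>s_0$. Since $s\le(s_0+1)d_s$, the lower bound in (3) gives

$$H_s\le\frac{s\kappa}{8(s_0+1)}\le\frac{d_s\kappa}8.$$

Each positive integer occurs at most twice among the $d_s$, and $e^{-\kappa/8}\le1/9$ by (3). Summing (4) over $s\neq s_0$,

$$\Pr(\hat s\ne s_0)\le2e^{1/2}\sum_{d\ge1}e^{-d\kappa/8}\le\frac94e^{1/2}e^{-\kappa/8}\le4e^{-\kappa/8}.\qquad∎$$
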